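\documentclass[APS]{revtex4-2}

\usepackage{hyperref}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\WDT}{\mathrm{WDT}}
\newcommand{\Walk}{\mathsf{Walk}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Grover Search Matches Weighted Decision Trees up to a Tight Factor of $\sqrt{\log n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If the wrong guesses of a guessing algorithm cut the computation path of a decision tree into runs of lengths $T_0,T_1,\ldots$, then the tree can be evaluated with $O(\sum_g\sqrt{T_g+1})$ quantum queries, the price of one Grover search per run (Taghavi, 2021). Optimizing the weights of the span program behind this bound can be polynomially better on the same tree. We ask how much of this advantage remains when the tree may be changed, and show that in the worst case it is a factor of $\Theta(\sqrt{\log n})$. Every weighted decision tree of cost $W$ can be simulated by Grover searches of total cost $O(W\sqrt{\log W})$, and for some total Boolean functions this is optimal. The simulation tolerates errors in the searches. As a consequence, oracle identification can be solved with the optimal order of queries on $O(\log n)$ qubits, without span programs.
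\end{abstract}

\maketitle

\section{Introduction}

A \emph{G-coloring} of a binary decision tree colors one outgoing edge of each internal vertex black and the other one red. The black edge is a guess for the answer to the query. Suppose that the path $P_x$ followed on input $x$ has $G_x$ red edges, which separate black runs of lengths $T_{0,x},\ldots,T_{G_x,x}$. For a function $f$ with domain $D_f\subseteq\{0,1\}^n$ put
\begin{equation}\label{eq:S}
S(f)=\min\ \max_{x\in D_f}\ \sum_{g=0}^{G_x}\sqrt{T_{g,x}+1},
\end{equation}
where the minimum is over all G-colored decision trees for $f$. Up to a constant, the sum is the cost of locating the wrong guesses one after another with an error-free version of Grover search. Taghavi~\cite{Tag21} proved that the bounded-error quantum query complexity satisfies $Q(f)=O(S(f))$, and deduced Kothari's optimal bound for oracle identification~\cite{Kot14}. (The $+1$ in~\eqref{eq:S} pays for the red edges. It is omitted in the statement in~\cite{Tag21}.) This refines the bound $O(\sqrt{GT})$ of Lin and Lin~\cite{LL16} for trees of depth $T$ with at most $G$ red edges on each path.

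The proof in~\cite{Tag21} chooses particular edge weights in a span program of Beigi and Taghavi~\cite{BT20}. Cornelissen, Mande and Patro~\cite{CMP22} later found the optimal weights for every tree. Following~\cite{Cor25}, we write $\WDT(f)$ for the best bound obtainable from any tree and any weights. Thus $Q(f)=O(\WDT(f))$ and $\WDT(f)=O(S(f))$. Cornelissen~\cite{Cor25} compared $\WDT(f)$ with the best value of $\sqrt{GT}$ over all trees for $f$. He showed that the latter is $O(\WDT(f)^{3/2})$ and that this exponent is tight. In particular $S(f)=O(\WDT(f)^{3/2})$, and we know of no better previous comparison.

Can general weights give a speedup that repeated Grover search cannot? On a fixed tree the power $3/2$ does occur, as an example at the end of the paper shows. However, an algorithm need not ask its questions in the order prescribed by the tree. For oracle identification, \cite{Kot14,Tag21} obtain a suitable order from a lemma of Heged\H{u}s~\cite{Heg95}. We show that every weighted tree has a nearly lossless reordering, and we determine the loss.

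Our lower bound holds in a model that is more generous than Grover search. A \emph{batch algorithm} is a classical algorithm that works in rounds. In each round it adaptively selects any number $m$ of input bits and learns \emph{all} of them at the price $\sqrt m$. Its cost is the worst-case total price.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\roman*)]
\item Let $f$ be a nonconstant function, possibly partial and with any output set, and let $W=\WDT(f)$. Then $S(f)=O\big(W\sqrt{\log(2W)}\big)$. Moreover, $f$ can be computed with bounded error and $O\big(W\sqrt{\log(2W)}\big)$ queries by a classical algorithm that calls Grover search on $O(\log n)$ qubits and measures after every call.
\item For infinitely many $n$ there is a nonconstant total function $f:\{0,1\}^n\to\{0,1\}$ such that every randomized batch algorithm computing $f$ with error at most $1/3$ has cost $\Omega\big(\WDT(f)\sqrt{\log n}\big)$. In particular, $S(f)=\Omega\big(\WDT(f)\sqrt{\log n}\big)$.
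\end{enumerate}
\end{theorem}

Since $\WDT(f)\le n$, the two parts match. The loss in part (i) disappears when the weights have a bounded number of orders of magnitude. This covers both the $O(\sqrt{GT})$ bound and Kothari's bound (Corollary~\ref{cor:oip}). Direct implementations of these two bounds by Grover search pay a logarithmic factor for error reduction. The proofs that remove it~\cite{Kot14,LL16,BT20,BTT21,Tag21} use the adversary bound or span programs to merge all searches into one coherent computation. Our result shows that no coherence between the searches is needed.

\section{Weighted trees to Grover search}\label{sec:upper}

A \emph{weighted decision tree} is a G-colored decision tree with a number $w_v\ge1$ at every internal vertex $v$. The red edge leaving $v$ has weight $w_v$ and the black edge has weight $1/w_v$. The \emph{cost} of the tree is the largest total weight of a path from the root to a leaf, and $\WDT(f)$ is the least cost of a weighted decision tree for $f$.

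This agrees with the optimization program of~\cite{CMP22}. There one chooses positive numbers $W_e$ and minimizes $\sqrt{\alpha\beta}$, subject to $\sum_{e\in P}W_{e'}\le\alpha$ and $\sum_{e\in P}1/W_e\le\beta$ for all root-to-leaf paths $P$, where $e'$ is the sibling of $e$. Given such numbers, the weights $\sqrt{W_{e'}/W_e}$ have cost at most $\sqrt{\alpha\beta}$ by the Cauchy--Schwarz inequality. Conversely, one can take $W_e$ to be the inverse of the weight of $e$.

The \emph{scale} of a vertex $v$, and of both edges leaving it, is $s(v)=\lfloor\log_{10}w_v\rfloor$. Logarithms without a subscript are to base $2$.

\begin{theorem}\label{thm:sim}
Suppose that $f$ has a weighted decision tree of cost $W$ whose vertices have $\sigma\ge1$ distinct scales. Then $S(f)=O(W\sqrt\sigma)$. Moreover, $f$ can be computed with bounded error and $O(W\sqrt\sigma)$ queries by a classical algorithm that calls Grover search on $O(\log n)$ qubits and measures after every call.
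\end{theorem}

The idea is to follow the guesses and check them later. A guess of scale $j$ is first checked after the algorithm has advanced by a weight of about $10^j$. If it was wrong, the work done since then is lost, but we gain a red edge of weight about $10^j$, which pays for the loss. If scale $j$ accounts for a fraction $\phi_j$ of the weight of the path, then its checks cost about $\sqrt{\phi_j}$ per unit of weight, and $\sum_j\sqrt{\phi_j}\le\sqrt\sigma$. A wrong guess that a search overlooks is searched for again at the following scales. Backtracking and growing amounts of verification are known ways to avoid error reduction~\cite{FRPU94,HMW03}. The point to watch here is that we cannot afford to lose a constant factor at each scale.

We need some notation. Fix the input $x$, and call an edge \emph{wrong} if its label differs from the corresponding bit of $x$. Give a black edge $e$ of scale $s$ the \emph{length} $\ell(e)=10^{-s}$, and a red edge of scale $s$ the length $8\cdot10^s$. The length $\ell(P)$ of a path is the sum of the lengths of its edges, so root-to-leaf paths have length at most $10W$. To each leaf we attach an infinite path of \emph{dummy} edges. These have length $1$ and scale $\infty$, and are never wrong. A path is \emph{$j$-bad} if it contains a wrong black edge of scale at most $j$.

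The input is accessed only through a subroutine $\Search$. It receives an ordered list of $m$ black edges and returns the first wrong one, or ``none'' if there is no such edge. It may fail with probability at most $1/100$, but any edge that it returns is indeed wrong. We charge $\sqrt m$ for a call. To implement it, recall that the algorithm of D\"urr and H{\o}yer~\cite{DH96} finds the minimum of a table of size $m$ with probability at least $1/2$, using measured Grover searches with $O(\sqrt m)$ queries in total. We run it seven times on the table whose $t$-th entry is $t$ if the $t$-th edge is wrong and $m+t$ otherwise, and verify the candidates classically. Only the first occurrence of each pair of an index and a label matters, so the table can be shortened to at most $2n$ entries and $O(\log n)$ qubits suffice.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We define procedures $\Walk_j(v)$ that return a nonempty path $R$ starting at $v$. The procedure $\Walk_{-1}(v)$ returns the black or dummy edge leaving $v$. For $j\ge0$, $\Walk_j(v)$ does the following.
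\begin{enumerate}
\item Start with the empty path $P$ at $v$. While $\ell(P)<10^j$, call $\Walk_{j-1}$ at the endpoint of $P$ and append its output to $P$.
\item Call $\Search$ on the black edges of $P$ of scale at most $j$, in their order along $P$.
\item If the answer is ``none'', return $R=P$. If it is an edge $e$, return the part of $P$ before $e$, followed by the red sibling of $e$.
\end{enumerate}
Every edge has length at least $1/W$, so step 1 makes a bounded number of calls. By induction on $j$,
\begin{equation}\label{eq:lengths}
10^j\le\ell(P)\le2\cdot10^j,\qquad \ell(R)\le 2\cdot10^j+8\cdot10^j=10^{j+1}.
\end{equation}
No red edge of $R$ is wrong, and $R$ can be $j$-bad only if the search in step 2 fails.

\emph{Charging the searches to edges.} Let $a_j=\sum_s2^{s-j}$, where the sum is over the scales $s\le j$ that occur in the tree. Then $\sum_{j\ge0}a_j=2\sigma$. For an edge $e$ and a path $P$ define
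\begin{equation}
\rho_j(e)=\frac1{2\sqrt\sigma}\sum_{i=0}^ja_i+\sqrt\sigma\sum_{i=s(e)}^j5^{s(e)-i},
\qquad
\Phi_j(P)=\sum_{e\in P}\ell(e)\rho_j(e),
\end{equation}
where empty sums are zero. We have $0\le\rho_j(e)\le3\sqrt\sigma$ for all $e$, and $\rho_j(e)\ge\sqrt\sigma$ if $s(e)\le j$.

Suppose that step 2 searches $m>0$ edges. Each of them satisfies $a_j\ge2^{s(e)-j}$, and therefore $10^{-j}/a_j\le\ell(e)5^{s(e)-j}$. Using the inequality of arithmetic and geometric means, and then $10^j\le\ell(P)$, we get
\begin{equation}\label{eq:search}
\sqrt m\le\frac{a_j10^j}{2\sqrt\sigma}+\frac{\sqrt\sigma\,m}{2a_j10^j}\le\Phi_j(P)-\Phi_{j-1}(P).
\end{equation}
The inequality between the outer terms also holds for $m=0$.

\emph{Expected cost.} Put $u_j=10^j\sqrt\sigma$. We claim that for every starting vertex,
\begin{equation}\label{eq:claim}
\E[\text{cost of }\Walk_j]\le\E\big[\Phi_j(R)-90u_j\one[R\text{ is $j$-bad}]\big].
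\end{equation}
Both sides vanish for $j=-1$. For $j\ge0$, apply the induction hypothesis to each call in step 1, conditioned on everything before that call. Whether a call is made depends only on the earlier ones, so these inequalities can be added. If $P$ is $(j-1)$-bad, then so is at least one of its pieces. Together with~\eqref{eq:search} and $90u_{j-1}=9u_j$, this bounds the expected cost by $\E[Z]$, where
\begin{equation}
Z=\Phi_j(P)-9u_j\one[P\text{ is $(j-1)$-bad}].
\end{equation}
Let $Z'$ be the expectation on the right of~\eqref{eq:claim} conditioned on $P$. It suffices to show that $Z\le Z'$. By~\eqref{eq:lengths} we have $\Phi_j(P)\le6u_j$, and there are three cases.
\begin{itemize}
\item If $P$ is not $j$-bad, then $R=P$ and $Z=Z'$.
\item If $P$ is $(j-1)$-bad, then $Z\le-3u_j$, while $Z'\ge-0.9u_j$.
\item If $P$ is $j$-bad but not $(j-1)$-bad, then with probability at least $0.99$ the path $R$ ends with a red edge of scale $j$, and in that case $\Phi_j(R)\ge8u_j$. Hence $Z'\ge7.92u_j-0.9u_j>6u_j\ge Z$.
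\end{itemize}
This proves~\eqref{eq:claim}. In particular, the expected cost of $\Walk_j$ is at most $30u_j$.

\emph{Correctness.} Let $\epsilon_j$ be the supremum over starting vertices of the probability that $\Walk_j$ returns a path of length less than $10^j$. This event requires $P$ to be $(j-1)$-bad, since otherwise $R$ equals $P$ or ends with a red edge of scale $j$. Thus $\epsilon_0=0$. For $j\ge1$, step 1 ends at the latest when ten calls have returned paths of length at least $10^{j-1}$, so its expected number of calls is at most $10/(1-\epsilon_{j-1})$. Each call returns a $(j-1)$-bad path with conditional probability at most $1/100$. Therefore
\begin{equation}
\epsilon_j\le\frac1{10(1-\epsilon_{j-1})},
\end{equation}
and $\epsilon_j\le1/8$ for all $j\ge0$.

Let $h$ be the least integer with $10^h\ge10W$, and run $\Walk_h$ at the root. Every vertex of the tree has scale at most $h$. If the output has length at least $10^h$ and is not $h$-bad, then it reaches a leaf and has no wrong edge, so it contains $P_x$ and determines $f(x)$. We abort before the cost exceeds $300u_h=O(W\sqrt\sigma)$. By Markov's inequality the total error is at most $1/8+1/100+1/10<1/3$.

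\emph{The bound on $S(f)$.} Now implement $\Search$ classically and without error: read the listed bits in order, skipping those already known, until a wrong edge appears. Then $\Walk_h$ is deterministic, so by the above it always finds $P_x$, with charges $\sum\sqrt m\le30u_h$. View it as a new decision tree, in which an answer is black if it confirms the edge being checked. Each call of $\Search$ contributes a piece of at most $m$ edges to the computation path, and only the last edge of a piece can be red. Every black run, together with the red edge that ends it if there is one, is a union of pieces. Since the square root is subadditive, the sum in~\eqref{eq:S} is at most $1+30u_h=O(W\sqrt\sigma)$.
\end{proof}

\begin{corollary}\label{cor:oip}
Classical algorithms that call measured Grover searches on $O(\log n)$ qubits can, with bounded error,
\begin{enumerate}[label=(\roman*)]
\item evaluate a decision tree of depth $T$ with at most $G$ red edges on each path, where $1\le G\le T$, using $O(\sqrt{GT})$ queries;
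\item identify a string from a known set $C\subseteq\{0,1\}^n$ of size $M>n$ using $O\Big(\sqrt{\frac{n\log M}{\log(n/\log M)+1}}\Big)$ queries.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) take $w_v=\sqrt{T/G}$ everywhere. Then $W\le2\sqrt{GT}$ and $\sigma=1$.

For (ii) read $x_1,x_2,\ldots$ in order, skipping the bits on which all remaining candidates agree. Guess the majority value among the remaining candidates, as in the halving algorithm~\cite{Lit88}. Put
\begin{equation}
\lambda=\frac n{\log M},\qquad\gamma=\frac1{2\lambda^{1/4}},\qquad G=\frac{\log M}{\log(1/\gamma)}.
\end{equation}
Let $w_v=1$ if the minority at $v$ is at least a fraction $\gamma$ of the candidates, and $w_v=\sqrt{n/G}$ otherwise. Either answer at a vertex of the first kind eliminates at least a fraction $\gamma$ of the candidates, so a path has at most $(\log M)/\gamma$ such vertices. A red edge at a vertex of the second kind leaves less than a fraction $\gamma$, so a path has at most $G$ such edges. Hence
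\begin{equation}
W\le\frac{\log M}\gamma+2\sqrt{nG}=\frac{2n}{\lambda^{3/4}}+\frac{2n}{\sqrt{\lambda(1+\frac14\log\lambda)}}=O\bigg(\frac n{\sqrt{\lambda(1+\log\lambda)}}\bigg).
\end{equation}
Since $\sigma\le2$, Theorem~\ref{thm:sim} gives the claim.
\end{proof}

The bound in (ii) is optimal for the worst set $C$, even among unrestricted quantum algorithms~\cite{Kot14}.

\section{Proof of the Main Result}

It remains to find a function for which the loss in Theorem~\ref{thm:sim} cannot be avoided. We use a long path on which guesses of many scales are interleaved, and on which every wrong guess changes the location of all later queries. An algorithm can save on one scale by checking it in larger batches. But it then leaves more guesses unchecked, and its work on the smaller scales is more likely to be spent on a wrong path. We first isolate this conflict as a scheduling problem.

Throughout, $r$ is a sufficiently large integer, $L=4^r$ and $B=4^L$. For $1\le k\le r$ let
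\begin{equation}
L_k=L/2^k,\qquad I_k=\{3L_k+1,\ldots,4L_k\}.
\end{equation}
The elements of $I_1\cup\cdots\cup I_r$ are called \emph{levels}. There are fewer than $L$ of them, and they lie between $3\sqrt L$ and $2L$. If $i\in I_{k-1}$ and $j\in I_k$, then $i-j\ge2\sqrt L$.

Consider \emph{positions} $1,\ldots,D$, divided into $B$ consecutive \emph{blocks}. Each block consists of $2^j$ positions of level $j$ for every level $j$, with higher levels first. A position $d$ of level $j$ has \emph{mass} $q_d=4^{-j}$. Then
\begin{equation}\label{eq:params}
D\le2B^2,\qquad 10L\le q_d^{-1/2}\le B,\qquad\sum_{d=1}^D\sqrt{q_d}\le LB.
\end{equation}
A \emph{schedule} is a map $\tau:\{1,\ldots,D\}\to\mathbb N$ that assigns each position to a round. Define
\begin{equation}\label{eq:H}
H(d)=\sum_{c<d:\ \tau(c)\ge\tau(d)}q_c,\qquad
K(\tau)=\sum_t\bigg(\sum_{d:\ \tau(d)=t}e^{H(d)}\bigg)^{1/2}.
\end{equation}
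Thus $H(d)$ is the mass before $d$ that is still unchecked when the round of $d$ begins.

\begin{lemma}\label{lem:schedule}
There is an absolute constant $0<c_0\le1$ such that $K(\tau)\ge c_0L^{3/2}B$ for every schedule $\tau$.
\end{lemma}

\begin{proof}
If some $H(d)$ exceeds $4L$, then $K(\tau)\ge e^{2L}\ge L^{3/2}B$. So assume that $H(d)\le4L$ for all $d$.

Put $\mu_k=32^k/L$ and $\eta_k=8^{-k}$. Call a position $d$ of level $j\in I_k$ \emph{late} if the level-$j$ positions $c\le d$ with $\tau(c)=\tau(d)$ have total mass greater than $\mu_k$, and \emph{early} otherwise. Choose a uniformly random block, and for every level $j$ a uniformly random position $d_j$ of level $j$ in that block. Let
\begin{equation}
p_k=\frac1{L_k}\sum_{j\in I_k}\Pr[d_j\text{ is late}].
\end{equation}
A late position $d$ with level in $I_r$ would have $H(d)>\mu_r-1=L^{3/2}-1>4L$, so $p_r=0$. From now on $k$ is the least index with $p_k\le\eta_k$. Put $U=2^{k-2}-1$. We first show that
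\begin{equation}\label{eq:Hlarge}
\Pr[H(d_j)\ge U]\ge3\eta_k\qquad\text{for every }j\in I_k.
\end{equation}

This is trivial for $k=1$, so let $k\ge2$ and fix $j\in I_k$ and $i\in I_{k-1}$. The total mass of level $i$ is $B2^{-i}$. Hence at most $B2^{-i}/\mu_{k-1}$ rounds contain a late position of level $i$. Let $t$ be such a round, and let $z$ be its last position of level $i$. If $\tau(d_i)=t<\tau(d_j)$, then either $d_j$ lies in the block of $z$, or $d_j<z$ and $d_j$ contributes $4^{-j}$ to $H(z)$. This leaves at most $2^j+4L\cdot4^j\le5L\cdot4^j$ possible values of $d_j$. As $d_j$ is uniform on $B2^j$ positions,
\begin{equation}
\Pr[d_i\text{ is late and }\tau(d_i)<\tau(d_j)]
\le\frac{B2^{-i}}{\mu_{k-1}}\cdot\frac{5L\cdot4^j}{B2^j}
\le5L^22^{-2\sqrt L}\le L^{-3/2}\le\eta_k.
\end{equation}
Let $X$ be the fraction of levels $i\in I_{k-1}$ for which $d_i$ is late and $\tau(d_i)\ge\tau(d_j)$. By the choice of $k$ we have $p_{k-1}>8\eta_k$, so $\E[X]\ge7\eta_k$. Since $X\le1$, it follows that $\Pr[X\ge4\eta_k]\ge3\eta_k$. Every level $i$ counted by $X$ contributes more than $\mu_{k-1}$ to $H(d_j)$, because $d_i<d_j$. Thus $X\ge4\eta_k$ implies
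\begin{equation}
H(d_j)\ge4\eta_kL_{k-1}\mu_{k-1}=2^{k-2},
\end{equation}
which proves~\eqref{eq:Hlarge}.

Call a position $d$ with level in $I_k$ \emph{good} if it is early and $H(d)\ge U$. Let $g_{t,j}$ be the number of good positions of level $j$ in round $t$, and let $g_t=\sum_{j\in I_k}g_{t,j}$. By~\eqref{eq:Hlarge} and $p_k\le\eta_k$,
\begin{equation}\label{eq:many}
\sum_t\sum_{j\in I_k}2^{-j}g_{t,j}=B\sum_{j\in I_k}\Pr[d_j\text{ is good}]\ge BL_k\eta_k.
\end{equation}
A round has at most $\mu_k4^j$ early positions of level $j$. Summing two geometric series gives
\begin{equation}\label{eq:few}
\sum_{j\in I_k}2^{-j}g_{t,j}\le\sum_{j\in I_k}\min\{2^{-j}g_t,\ 2^j\mu_k\}\le4\sqrt{\mu_kg_t}.
\end{equation}
From~\eqref{eq:many} and~\eqref{eq:few} we obtain
\begin{equation}
K(\tau)\ge e^{U/2}\sum_t\sqrt{g_t}\ge\frac{e^{U/2}BL_k\eta_k}{4\sqrt{\mu_k}}
=L^{3/2}B\cdot\frac{\exp(2^{k-3}-1/2)}{2^{13k/2+2}}.
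\end{equation}
The last fraction is positive and tends to infinity with $k$, so its infimum over $k\ge1$ is positive.
\end{proof}

Next we relate schedules to algorithms on a complete binary tree. Put $q_{D+1}=1/2$. For every binary string $v$ of length $d-1$, where $1\le d\le D+1$, let $y_v$ be an independent bit that equals $1$ with probability $q_d$. These bits define a \emph{true path} $v_1,\ldots,v_{D+1}$, where $v_1$ is the empty string and $v_{d+1}$ is $v_d$ followed by $y_{v_d}$.

\begin{lemma}\label{lem:tree}
A randomized batch algorithm of cost $\Gamma$ with input $y$ reads $y_{v_{D+1}}$ with probability at most $2\Gamma/(c_0L^{3/2}B)$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and reads no bit twice. Let $A_t$ be the set of vertices read in round $t$. For $v\in A_t$, let $\pi_v$ be the probability that $v$ is on the true path, conditioned on the answers before round $t$. Let $Y_t$ be the sum of $1/\pi_v$ over those $v\in A_t$ that are on the true path. Conditioned on the same answers, $Y_t$ has expectation at most $|A_t|$. By Jensen's inequality, $Y=\sum_t\sqrt{Y_t}$ therefore satisfies
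\begin{equation}\label{eq:EY}
\E[Y]\le\E\sum_t\sqrt{|A_t|}\le\Gamma.
\end{equation}

For $d\le D+1$ let $\tau(d)$ be the round in which $y_{v_d}$ is read, or $\infty$ if it is never read, and define $H(d)$ by~\eqref{eq:H}. Unread bits keep their original independent distributions. So if $\tau(d)<\infty$, then $\pi_{v_d}$ is a product with one factor, either $q_c$ or $1-q_c$, for each $c<d$ with $\tau(c)\ge\tau(d)$. Since $q_c\le1-q_c\le e^{-q_c}$, we have $1/\pi_{v_d}\ge e^{H(d)}$.

We claim that $\tau(D+1)<\infty$ implies $Y\ge c_0L^{3/2}B/2$. The lemma then follows from~\eqref{eq:EY} and Markov's inequality. If the positions that are never read have total mass greater than $4L$, then $H(D+1)>4L$ and $Y\ge e^{2L}$, which is enough. Otherwise cut the list of these positions into at most $8L+1$ consecutive groups of mass at most $1$. Schedule the groups, in increasing order, as additional rounds at the end. This does not change $H$ at the positions that were read. Each additional round has at most $B^2$ positions, all with $H\le1$. Applying Lemma~\ref{lem:schedule} to the resulting schedule of $\{1,\ldots,D\}$ gives
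\begin{equation}
c_0L^{3/2}B\le Y+(8L+1)\sqrt e\,B,
\end{equation}
and the claim follows for large $r$.
\end{proof}

The tree in Lemma~\ref{lem:tree} has exponentially many variables. To obtain a gap in terms of $n$, we fold it into an array of polynomial size by means of pointers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a weighted decision tree of cost $W$ we have $1\le w_v\le W$, so there are at most $1+\log_{10}W$ scales. Part (i) thus follows from Theorem~\ref{thm:sim}. We turn to part (ii).

\emph{The function.} Let $N=B^5=2^{10L}$. The input is an array of \emph{cells} $(d,a)$, where $1\le d\le D+1$ and the \emph{track} $a$ ranges over $\{1,\ldots,N\}$. A cell holds a one-bit \emph{flag} and a $10L$-bit \emph{pointer} to a track. Hence $n=(D+1)N(10L+1)$ and $\log n=\Theta(L)$. The input defines a walk that starts at $(1,1)$. From a cell $(d,a)$ with $d\le D$ and pointer $b$, it moves to $(d+1,a)$ if the flag is $0$ and to $(d+1,b)$ if the flag is $1$. The \emph{load} of the walk is the sum of $q_d^{-1/2}$ over those $d\le D$ at which it meets the flag $1$. We let $f$ be the flag of the last cell of the walk if the load is at most $24LB$, and $0$ otherwise.

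Consider the decision tree that follows the walk, reads a pointer only after a flag $1$, and stops as soon as the load exceeds $24LB$. At a flag in position $d\le D$, guess $0$ and put $w_v=q_d^{-1/2}$. At all other vertices put $w_v=1$. By~\eqref{eq:params}, the flags $0$ in positions $d\le D$ contribute at most $LB$ to the weight of a path, and the flags $1$ at most $24LB+B$. A pointer contributes $10L$, which is no more than the flag before it, and the last flag contributes $1$. Therefore
\begin{equation}\label{eq:WDTf}
\WDT(f)=O(LB).
\end{equation}

\emph{The last cell must be read.} Let $\mathcal A$ be a randomized batch algorithm for $f$ with error at most $1/3$ and cost $\Gamma$. We show that $\Gamma=\Omega(L^{3/2}B)$, and may assume that $\Gamma\le L^{3/2}B$. When $\mathcal A$ first reads a bit of a cell, we say that it \emph{requests} the cell, and we reveal the whole cell. It requests at most $\Gamma^2$ cells.

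Choose all flags and pointers independently, with a flag in position $d$ equal to $1$ with probability $q_d$, and with uniform pointers. The expected load is $\sum_{d\le D}\sqrt{q_d}\le LB$. So $\mathcal A$ outputs the flag of the last cell of the walk with probability at least $2/3-1/24=5/8$. Conditioned on this cell not being requested, its flag is a uniform bit independent of the output. If it is requested with probability $\theta$, then $5/8\le\theta+(1-\theta)/2$, that is, $\theta\ge1/4$.

\emph{Collisions are rare.} For the analysis, extend the run of $\mathcal A$ by requesting the remaining cells of the walk one at a time. The extended run requests at most $\nu=\Gamma^2+D+1=O(L^3B^2)$ cells. Say that a \emph{collision} occurs in a round if a pointer revealed in that round equals $1$, or the pointer of another requested cell, or the track of a requested cell. Here the cells of the current round count as requested. A new pointer is uniform and has to avoid at most $2\nu+1$ values. The probability of a collision is thus at most $\nu(2\nu+1)/N=o(1)$.

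\emph{Reduction to the tree.} We simulate the extended run with batch access to the input $y$ of Lemma~\ref{lem:tree}. The simulator \emph{links} certain cells to vertices. Initially it links $(d,1)$ to $0^{d-1}$ for every $d$. In each round, it reads in one batch the bits $y_v$ of the vertices linked to the newly requested cells, and uses them as their flags. It samples the other requested flags and all requested pointers itself, with the distributions above, and stops if a collision occurs. Otherwise it considers each newly requested cell $(d,a)$ that is linked to a vertex $v$ with $y_v=1$. If $b$ is the pointer of this cell, it links $(d',b)$ to the vertex $v\,1\,0^{d'-d-1}$ for all $d'>d$.

As long as there is no collision, new links are made only on tracks with no linked or requested cell. So no cell is linked twice, or after it has been requested. Distinct cells are linked to distinct vertices, so every requested cell receives fresh independent contents. Consequently, up to the first collision the simulated transcript has the same distribution as the real one. If no collision occurs, induction on $d$ shows that the $d$-th cell of the walk is linked to $v_d$ and has the flag $y_{v_d}$.

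The simulator, stopped when $\mathcal A$ halts, is therefore a batch algorithm of cost at most $\Gamma$ that reads $y_{v_{D+1}}$ with probability at least $1/4-o(1)$. By Lemma~\ref{lem:tree} and~\eqref{eq:WDTf},
\begin{equation}
\Gamma=\Omega(L^{3/2}B)=\Omega\big(\WDT(f)\sqrt{\log n}\big).
\end{equation}

Finally, a G-colored tree yields a batch algorithm: to find the next red edge or the leaf, read batches of sizes $1,2,4,\ldots$ along the current black path. A run of length $T_{g,x}$ costs $O(\sqrt{T_{g,x}+1})$. So $f$ has a batch algorithm of cost $O(S(f))$, and the lower bound applies to $S(f)$.
\end{proof}

The following example shows why the tree has to be changed. A tree works in $k$ phases, and all its vertices query different variables. In each phase it reads a branching bit and continues on either answer. It then reads $k$ test bits, and halts if one of them is $1$. Guessing $0$ everywhere, with $w_v=1$ at branching bits and $w_v=k$ at test bits, gives cost at most $3k$. On the other hand, take any G-coloring, and follow the path that takes the red edge at every branching bit and passes all tests. By subadditivity of the square root, the sum in~\eqref{eq:S} for this path is at least $k^{3/2}$. The reordering of Theorem~\ref{thm:sim} removes this gap. In essence, it reads the $k$ branching bits as if all tests had been passed, and then checks the $k^2$ postponed tests together, at total cost $O(k)$.

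We close with a remark on the scope of the lower bound. Reading $m$ bits allows one to simulate any measured quantum subroutine that queries only those bits. So Theorem~\ref{thm:main}(ii) applies to every classical combination of such subroutines in which each one spends $\Omega(\sqrt m)$ queries. It does not apply to arbitrary quantum algorithms with little memory, and we do not know whether $O(\WDT(f))$ queries can always be achieved on $O(\log n)$ qubits by other means.

\end{document}
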